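# Precision and Termination of the Blurring Mean-Shift Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The blurring process with a flat kernel of radius $\lambda$ is analyzed when every sample mean is rounded to the nearest integer point. The data are $n$ points, counted with multiplicity. In any fixed dimension, a radius of order $n^2$ is shown to be necessary and sufficient to guarantee termination. For every fixed and sufficiently large radius, the process on the line is shown to simulate space-bounded computation. Its longest terminating run and its longest period are then both $2^{\Theta(n)}$. Deciding whether it terminates, or whether two given points ever merge, is PSPACE-complete.

## 1 Introduction

Many formulations of clustering lead to intractable optimization problems. An alternative is to let a simple deterministic process define the clusters. This is attractive when the process is known to stop, and to stop soon.

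The blurring process of Fukunaga and Hostetler [6] is a standard example. Cheng [2, Theorem 3] shows that it reaches a fixed point under two conditions: the kernel is truncated, and distinct data points stay a minimum distance apart. The obvious way to enforce a minimum distance is to keep the data on a grid. Fixed-point arithmetic does this, and quantization already appears in Cheng and Fu [3]. The theorem, however, concerns exact means. One would like to extend it to rounded means.

With exact means and a flat kernel, much more is now known. The process is then the Hegselmann–Krause model [10]. It terminates in $O(n^4)$ steps in any dimension [11] and in $O(n^3)$ steps on the line [1] [12]. Ye and Goel [17] recently matched the latter bound, improving the quadratic lower bound of Wedin and Hegarty [15]. Cycles have been found when different points use different radii [4].

In this paper, we determine how far the termination theorem extends to rounded means for the flat kernel. In a fixed dimension, it takes $2\log_2 n+O(1)$ bits of precision per kernel radius. At any fixed and sufficiently high precision, the cubic worst case on the line becomes exponential, and termination itself becomes PSPACE-complete. All points use the same radius and move simultaneously, so rounding is the only change to the process.

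Section 2 defines the rounded process. Section 3 finds the precision that guarantees termination. Section 4 embeds switching networks in one-dimensional data, and Section 5 uses them to prove the lower bounds.

## 2 The Rounded Blurring Process

We take the grid spacing as the unit of length, so the integer radius $\lambda\ge1$ measures the precision. The data are $x_1,\dots,x_n\in\mathbb Z^d$. A *point of weight* $w$ is a group of $w$ coincident data points. Two points *see* each other if their distance is at most $\lambda$, and every point sees itself. Let $m(x_i)$ be the mean of the data seen by $x_i$. The *rounded blurring process* is

$$x_i\leftarrow \operatorname{round}(m(x_i)),\qquad i=1,\dots,n. \tag{1}$$

Each coordinate is rounded to the nearest integer. Ties may be broken by any fixed rule, and none occurs in our examples. The process *terminates* when no point moves. A related model with integer opinions was studied by simulation in Fortunato [5].

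The bounding box of the data never grows, so the process is eventually periodic and can be simulated in polynomial space. On the line, (1) preserves order, and a gap longer than $\lambda$ never closes. A group of $n'$ points without such a gap is confined to $\lambda n'$ integers. It therefore has at most $\binom{\lambda n'+n'}{n'}$ configurations. Multiplying over the groups, a run on the line visits at most

$$(e(\lambda+1))^n \tag{2}$$

configurations.

## 3 Convergence

The first result makes Martinsson's bound [11] robust to rounding. The proof uses Cheng's function $V$ [2], which is equivalent to the energy used in [11]. Its monotonicity under exact means is proved for general kernels in [16].

**Theorem 1.** If $\lambda\ge50\sqrt d\,n^2$, then (1) terminates within $265n^4+n$ steps. In the final configuration, distinct positions are more than $\lambda$ apart.

*Proof.* Rescale the radius to 1. Every rounding error then has length at most $\varepsilon=1/(100n^2)$. Consider one step $x_i'=x_i+\Delta_i$. Let $a_{ij}$ be 1 if $x_i$ sees $x_j$ and 0 otherwise, and let $p_i=\sum_j a_{ij}$. Summing over ordered pairs, define

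$$V=\sum_{i,j}\max(0,1-|x_i-x_j|^2),\qquad Q=\sum_{i,j}a_{ij}|x_i-x_j|^2,$$

$$E=\tfrac12\sum_{i,j}a_{ij}|\Delta_i+\Delta_j|^2,\qquad Z=\sum_{i,j}a_{ij}|\Delta_j|.$$

Since $m(x_i)-x_i$ is within $\varepsilon$ of $\Delta_i$,

$$\begin{aligned}V'-V&\ge\sum_{i,j}a_{ij}\big(|x_i-x_j|^2-|x_i'-x_j'|^2\big)\\&=4\sum_ip_i\,\Delta_i\cdot(m(x_i)-x_i)-\sum_{i,j}a_{ij}|\Delta_i-\Delta_j|^2\ \ge\ 2E-4\varepsilon Z.\end{aligned}\tag{3}$$

We first bound $Z$ from above. Let $B_i$ index the points within $1/2$ of $x_i$. They all see each other, so

$$E\ge|B_i|\sum_{j\in B_i}|\Delta_j|^2\ge\Big(\sum_{j\in B_i}|\Delta_j|\Big)^2.$$

Thus pairs at distance at most $1/2$ contribute at most $n\sqrt E$ to $Z$. There are at most $4Q$ other pairs with $a_{ij}=1$, and at most $n$ for each $j$. The diagonal terms give $E\ge2\sum_j|\Delta_j|^2$. By the Cauchy–Schwarz inequality, these other pairs contribute at most $\sqrt{2nQE}$. With $y=1+Q/n$, we obtain

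$$Z^2\le\big(n+\sqrt{2nQ}\big)^2E\le3n^2yE. \tag{4}$$

Let $R$ be the largest graph diameter of a component of the graph $(a_{ij})$, and suppose $R\ge2$. On a shortest path, any two consecutive edges have total length above 1. Hence $Q\ge\lfloor R/2\rfloor\ge R/3$. Since also $R\le n$, we have $Q/R\ge\max(1/3,Q/n)\ge y/4$.

Choose one data point in each component, and let $c_i$ be the one chosen in the component of $i$. Then

$$Q=-2\sum_ip_i(m(x_i)-x_i)\cdot(x_i-c_i)\le2R(Z+n^2\varepsilon).$$

So $Z\ge y/8-1/100\ge y/9$, and (4) gives $E\ge Z/(27n^2)$. By (3),

$$V'-V\ge\Big(\frac2{27}-\frac1{25}\Big)\frac Z{n^2}\ge\frac1{265n^2}.$$

If instead $R\le1$, each component collapses to one position, and the first line of (3) shows that $V$ does not decrease. Either the number of distinct positions drops, or the configuration is already fixed, with distinct positions more than 1 apart. Since $0\le V\le n^2$, the theorem follows. □

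The order $n^2$ cannot be lowered. The next construction anchors an oscillating chain at two heavy ends, as in the dumbbell of [15]. It also applies in $\mathbb Z^d$, because data on a coordinate axis stay there.

**Theorem 2.** For every $\lambda\ge50$ and $n\ge7\sqrt\lambda+37$, some data set of $n$ points in $\mathbb Z$ has period two under (1).

*Proof.* Put $g=\lfloor(\lambda-2)/3\rfloor$, $h=\lfloor\sqrt g\rfloor$ and $M=\lceil(6g+4)/h\rceil$. Then $h\ge4$ and $6h\le M\le6h+13$. For $(\alpha,\beta)=(0,1)$ or $(1,0)$, take the following points.

| position | $-5g-2-h$ | $-5g-2$ | $-2g-1+\alpha$ | $\beta$ | $2g+1+\alpha$ | $5g+3$ | $5g+3+h$ |
|---|---|---|---|---|---|---|---|
| weight | $M$ | 2 | 2 | 3 | 2 | 2 | $M$ |

Since $3g+2\le\lambda\le3g+4$, each point sees exactly itself and its neighbors in the table. The mean shift of an end point has length $2h/(M+2)<1/2$. That of the second or sixth point has length at most $(h+1)/(M+4)<1/2$. These four points stay fixed.

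The means at the other three points are

$$\pm(2g+1)+\frac{2\alpha+3\beta+1}7\qquad\text{and}\qquad\frac{4\alpha+3\beta}7 .$$

Rounding them exchanges $(0,1)$ and $(1,0)$. The total weight is $2M+11\le12h+37\le7\sqrt\lambda+37$. Any further points are placed together, far away. □

**Example 1.** Let $\lambda=50$, and use the weights $25,2,2,3,2,2,25$. The positions $0,4,53,87,119,169,173$ and $0,4,54,86,120,169,173$ alternate forever. Thus 61 eight-bit gray values suffice to prevent termination. □

## 4 Switching Properties

In Theorem 2 the neighborhoods never change, and the moving points form a symmetric threshold network. Such networks have period at most two under simultaneous updates [8]. Majority networks become computationally hard when an update schedule is imposed [7], but (1) offers no schedule. We use instead pairs of points that see each other only in certain states.

Let $L=\lambda+1$ and $\Lambda=\lambda+\frac12$. A *gate network* has $J$ columns of $\ell$ sites each, numbered $p=j\ell+i$ with $0\le j<J$ and $0\le i<\ell$. Site $p$ has an integer weight $g_p\ge0$ and a threshold $\theta_p\in\frac14+\frac12\mathbb Z$. It is *empty* if $g_p=0$, and sites out of range count as empty. Otherwise it holds a *gate* with state $\sigma_p\in\{0,1\}$. At each step, $\sigma_p$ becomes 1 exactly when the *field*

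$$U_p=\sum_{|q-p|<\ell}g_q\sigma_q+\Lambda g_{p+\ell}\,\sigma_p(1-\sigma_{p+\ell})-\Lambda g_{p-\ell}\,\sigma_{p-\ell}(1-\sigma_p) \tag{5}$$

exceeds $\theta_p$. We say that $p$ *hears* $q$ if $|q-p|<\ell$. Gates at $p$ and $p+\ell$ form a *switch*, which is *closed* when their states are 1 and 0, in this order.

**Theorem 3.** Fix $\ell$, an odd integer $D>0$ and a constant $C$. Let $L\equiv\ell\pmod 2$ be sufficiently large. Consider a gate network with $g_p,|\theta_p|\le CL$ whose weights and thresholds agree with sequences of period $\ell D$ at all but $C$ sites. Then there is a data set of $O(L^3J)$ points in $\mathbb Z$ such that, throughout the process (1), gate $p=j\ell+i$ is represented by a point at

$$jL+3i+1+\sigma_p, \tag{6}$$

and no other point moves. The data set can be computed from the network and its initial state in time polynomial in $J$ and $L$.

*Proof.* We build a motionless frame in which every site is a rounding tie, and then adjust the frame to set the thresholds. We use rational weights first and make them integers at the end. Implied constants depend only on $\ell$, $D$ and $C$. The position $jL+o$ is said to have *offset* $o$ in column $j$.

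*The frame.* Each column $j=-1,\dots,J$ carries a *full comb*, which consists of points of weight $3/2$ at the offsets $0,3,\dots,3\ell$. Its total weight is $W=3(\ell+1)/2$. Between columns $j$ and $j+1$ stands a *pillar* of weight $M_j$, at the integer $jL+(L+3\ell)/2$. For $-1\le j<J$ we set $M_j=L/2-W$.

The frame tapers off at both ends. For $0\le k\le\ell$ and $1\le r\le4$, a comb of type $(k,r)$ has $k$ points of weight $3/2$ at the offsets $0,3,\dots,3(k-1)$. It also has a top point of weight $3r/8$, at offset $3k-1$ if $r<4$ and at offset $3k$ if $r=4$. The columns $j=-4(\ell+1),\dots,-1$ carry these types in lexicographic order, the last being the full comb. With $W_j$ the total weight of the comb in column $j$ (zero if there is none), the pillar to the left of each of these columns is defined by

$$M_j-M_{j-1}=2W_{j-1}-3\ell-\tfrac{11}4 . \tag{7}$$

The right end is the mirror image of the left end. All pillars have weight $L/2+O(1)$.

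A pillar sees the two adjacent columns and no other pillar. Its mean shift is $W_{j+1}-W_j+O(1/L)$, and $|W_{j+1}-W_j|\le3/8$.

A point at offset $o=O(1)$ in column $j$ sees its own column and the two adjacent pillars. It also sees the offsets below $o$ in column $j+1$ and the offsets above $o$ in column $j-1$. Write $W_j(<o)$ for the comb weight at offsets below $o$, and similarly for other ranges. The mean at this point has offset

$$\frac{3\ell}2+\frac{M_j-M_{j-1}}2+W_{j+1}(<o)-W_{j-1}(>o)+O(1/L). \tag{8}$$

For $0\le j<J$ and $o=3i$, this is $3i+O(1/L)$. In the left taper, (7) turns (8) into

$$-\tfrac{11}8+W_{j+1}(<o)+W_{j-1}(\le o)+O(1/L).$$

Up to $O(1/L)$, this equals $3i+\frac18$ at a point $o=3i$ below the top. At the top point it equals $3k-\frac{11}8$, $3k-1$, $3k-\frac58$ or $3k-\frac14$, for $r=1,2,3,4$ respectively. Hence every frame point has a mean shift of length at most $3/8+O(1/L)$.

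*The ties.* Let $z_p=jL+3i+\frac32$ be the midpoint of the two positions (6). Both positions see the same frame points. Let $F_p=\sum w(x)(x-z_p)$, summed over these points, and put $u=3i+\frac32-\frac{3\ell}2$. The pillars contribute $-(L-2W)u$ and column $j$ contributes $-Wu$. The two adjacent columns together contribute

$$\tfrac32L\big((i+1)-(\ell-i)\big)-Wu=(L-W)u.$$

Thus $F_p=0$, and the mean of the frame at either position is exactly $z_p$.

Now place the gates at (6) with weights $\eta g_p$, where $\eta=1/(C_1L)$ and $C_1$ is a large integer constant. Gate $p$ sees all gates that it hears. It sees gate $p\pm\ell$ exactly when their switch is closed, and that gate is then at $z_p\pm\Lambda$. It sees no other gate. So the mean at gate $p$ exceeds $z_p$ exactly when

$$F_p+\eta(U_p+R_p)>0,\qquad\text{where } R_p=\sum_{|q-p|<\ell}g_q\big(z_q-z_p-\tfrac12\big). \tag{9}$$

The quantity $R_p=O(L^2)$ does not depend on the states.

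*The thresholds.* We want $F_p=-\eta(\theta_p+R_p)$. For each $q=j\ell+i$ with $1\le j\le J$, transfer a weight $\epsilon_q$, possibly negative, from offset $3i+3$ to offset $3i$ in column $j$. Put $\epsilon_q=0$ for $q<\ell$. A site $p$ sees both ends of this transfer if $|q-p|<\ell$, one end if $|q-p|=\ell$, and neither otherwise. Therefore

$$F_p=\big(L-\tfrac32\big)(\epsilon_{p+\ell}+\epsilon_{p-\ell})-3\sum_{|q-p|<\ell}\epsilon_q .$$

With $\kappa=3/(L-\frac32)$ and $b_p=-\eta(\theta_p+R_p)/(L-\frac32)$, we must solve

$$\epsilon_{p+\ell}+\epsilon_{p-\ell}-\kappa\sum_{|q-p|<\ell}\epsilon_q=b_p,\qquad0\le p<\ell J. \tag{10}$$

These equations determine $\epsilon_\ell,\epsilon_{\ell+1},\dots$ in turn. We need the solution to stay small however large $J$ is.

The characteristic polynomial is $\chi(\zeta)=\zeta^{2\ell}+1-\kappa(\zeta+\dots+\zeta^{2\ell-1})$. On the unit circle, $\zeta^{-\ell}\chi(\zeta)$ is real. For large $L$ it alternates in sign at the $2\ell$-th roots of unity. So all $2\ell$ roots of $\chi$ are simple and lie on the unit circle. As $L\to\infty$, they approach the solutions of $\zeta^{2\ell}=-1$. Since $D$ is odd, for large $L$ each root satisfies $|\chi'(\zeta)|\ge1$ and $|\zeta^{\ell D}-1|\ge1$. The solution of (10) is

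$$\epsilon_{p+\ell}=\sum_{\chi(\zeta)=0}\frac{\zeta^{p+2\ell-1}}{\chi'(\zeta)}\sum_{q=0}^p\zeta^{-q}b_q .$$

The $b_q$ are $O(1/C_1)$ and have period $\ell D$, apart from $O(1)$ exceptions. Summing a geometric series over the full periods shows that each inner sum is $O(1/C_1)$. Hence so is every $\epsilon_q$.

Any point sees total weight $\Omega(L)$, and it sees only $O(1)$ gates and altered comb points. The gates and transfers therefore change its mean by $O(1/C_1)$. For large $C_1$ and $L$, every frame point has a mean shift below $7/16$ and does not move. The mean at gate $p$ is within $1/4$ of $z_p$. By (9), it rounds to $z_p+\frac12$ if $U_p>\theta_p$ and to $z_p-\frac12$ otherwise.

*Integer weights.* Multiply all weights by $C_2L/\eta$, where $C_2=4(\ell+3)$, and round the frame weights to the nearest integers. The gate weights are already integers. Since $|U_p-\theta_p|\ge\frac14$, the scaled left side of (9) has absolute value at least $(\ell+3)L$. A gate sees $2\ell+4$ frame points, so rounding changes this quantity by at most $(\ell+2)L$ and preserves its sign. All means change by $O(L^{-2})$, so the other conclusions persist. Each of the $J+O(1)$ columns, together with its pillar, now has weight $O(L^3)$. All steps can be done in exact rational arithmetic in polynomial time. □

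The proof also allows a gate to be split into two parts that share a site and a threshold but have their own states. The terms of (5) are then summed over the parts, and $R_p$ is unchanged.

## 5 Complexity of Clustering

A closed switch acts on both of its gates. To make information flow one way, we add a clock that resets one gate while the other reads it. Using a clock to direct symmetric couplings goes back to Goto's parametron [9]. Here the clock is part of the data, and the computation can stop it.

**Theorem 4.** There are constants $\lambda_0,c,C>0$ such that the following hold for the process (1) on $\mathbb Z$ and every integer $\lambda\ge\lambda_0$.

(a) For each $n\ge C\lambda^3$, some data set of $n$ points terminates, but only after at least $2^{cn/\lambda^3}$ steps.

(b) For each $n\ge C\lambda^3$, some data set of $n$ points has eventual period at least $2^{cn/\lambda^3}$.

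(c) With $\lambda$ fixed and the data listed point by point, deciding termination is PSPACE-complete.

For fixed $\lambda$, the bounds in (a) and (b) match (2) up to the constant in the exponent.

*Proof.* We simulate a cellular automaton by a gate network and apply Theorem 3.

*The automaton.* Over an alphabet $\{0,\dots,a-1\}$, let

$$s_k(\tau+1)=\Phi\big(s_{k-1}(\tau),s_{k+1}(\tau)\big),\qquad0\le k\le N,$$

where $N$ is even and $s_{-1}=s_{N+1}=1$ is a blank. The automaton *accepts* if $s_1(\tau)=0$ for some $\tau\ge1$. We fix a rule $\Phi$ for which acceptance is PSPACE-complete. We also require that, for all large $N$, some input is accepted only after $2^{\Omega(N)}$ steps, while another is never accepted and has eventual period $2^{\Omega(N)}$.

Such a rule is standard; compare [13]. Take a Turing machine confined to its input cells which, according to a flag in the input, evaluates a padded quantified Boolean formula [14], runs a binary counter once and accepts, or runs the counter forever. Each cell, with the head state included, is updated from itself and its two neighbors. Let acceptance produce the symbol 0 in the first cell. Put the cells at odd $k$ and blanks at even $k$. Let $\Phi$ send two blanks to a blank, any other two cell symbols or blanks to their ordered pair, and two overlapping pairs to the update of their common cell.

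Define $\varphi(a\alpha+\beta)=\Phi(\alpha,\beta)$. The numbers $X_k=as_{k-1}+s_{k+1}$ then evolve by

$$X_k\leftarrow a\varphi(X_{k-1})+\varphi(X_{k+1}), \tag{11}$$

with a missing value of $\varphi$ read as 1.

*The layout.* Put $h=2a^2$, $T=3h+4$ and $D=2T-1$, so $T$ is even and $D$ is odd. Choose $\ell\in\{4h+2,4h+3\}$ with $\ell\equiv L\pmod 2$. *Clock gate* $i$ occupies site $\lfloor i\ell/2\rfloor$, for $0\le i\le K=ND+3$. *Block* $y$ consists of the sites $\lfloor y\ell/2\rfloor+r$, in *rows* $r=1,\dots,2h$.

Among clock gates, $i$ hears $i-1,i,i+1$ and forms switches with $i\pm2$. A site of block $y$ hears exactly the clock gates $y-1,\dots,y+2$, the blocks $y-1,y,y+1$, the smaller rows of block $y+2$, and the larger rows of block $y-2$. It can form switches only with its own row in blocks $y\pm2$.

For $0\le k<N$, *segment* $k$ consists of the blocks $kD+2j+1$, at *positions* $j=0,\dots,T-1$. All other blocks are empty. For $0\le k\le N$, *station* $k$ consists of blocks $kD$ and $kD+1$. Thus segment $k$ joins stations $k$ and $k+1$.

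*The tracks.* A segment contains at most $h$ *tracks*, numbered from 1. Each has one gate at every position and is directed rightward or leftward. A *plain* track $u$ lies in row $h+u$. A *jointed* track $u$ lies in row $h+u$ up to position $3u$, and in row $u$ from position $3u+1$ on. The gates at these two positions form its *joint*. We will see that a plain track negates its input and a jointed track preserves it.

Let $f=a\varphi$ for the rightward direction and $f=\varphi$ for the leftward direction. With brackets denoting indicators,

$$f(X)=f(0)+\sum_{v=1}^{a^2-1}\gamma_v\,[X\ge v],\qquad\gamma_v=f(v)-f(v-1). \tag{12}$$

In each direction, use one track for each nonzero $\gamma_v$, jointed if $\gamma_v>0$ and plain if $\gamma_v<0$.

Put $A=2\ell$. The last gate of the track for $v$ has weight $A|\gamma_v|$. The earlier gate of a joint, in the direction of the track, has weight $A$. These gates are called *loud*. All other track gates have weight 1, and together they add at most $A-1$ to the sum in (5). Let $B$ be a constant that bounds the total non-clock weight heard by any site. We take $\lambda_0\ge B+3$.

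*The clock.* Put $H=2\lambda B$ and $G=20T^2H$. Let $e_i$ be the sequence of period $D$ with

$$e_{2j}=-(-1)^j(T-j)H\quad(0\le j<T),\qquad e_1=e_3=\dots=e_{D-2}=0.$$

The first formula also holds for $j=T$, because $e_{2T}=e_1$. Since $D$ is odd, the integers $c_i=\frac12\sum_{r=0}^{D-1}(-1)^re_{i+r}$ satisfy $c_i+c_{i+1}=e_i$. Give clock gate $i<K$ the weight $G_i=G+(-1)^ic_i$, and put $G_K=G_{K-1}-TH$. All these weights are within $G/10$ of $G$, and $G_0=G_1-TH$.

Clock gates $1,\dots,K-1$ get the threshold $\frac32G+\frac14$. With their switches open, each takes the majority of the three clock states it hears, whatever the tracks do. Gate $K$ gets the threshold $G_{K-1}-\frac14$, and copies gate $K-1$. Gate 0 gets the threshold $G_1+\vartheta_0$, with $\vartheta_0\in[-\frac14,B+\frac14]$ chosen below.

The clock is *running* at time $t$ if gate $i$ has state 1 exactly when $i+t$ is odd. All its switches are then open. It keeps running unless gate 0 fails to turn on at an even time. This failure occurs exactly when the tracks contribute less than $\vartheta_0$ to the field of gate 0.

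While the clock runs, its contribution to a field in block $y=kD+2j+1$ takes two values. The value at odd times minus the value at even times is

$$c_{y-1}+c_y+c_{y+1}+c_{y+2}=e_{2j}+e_{2j+2}=-(-1)^jH. \tag{13}$$

So at position $j$ the contribution is *high* when $t\equiv j\pmod2$. At other times it is *low*, that is, smaller by $H$.

*Track thresholds.* Call the rest of a track gate's field its *local field*. It lies in $[-\Lambda B,\,B+\Lambda B]$. Each track gate has a *local threshold* $\vartheta\in[-\frac14,B+\frac14]$. Its actual threshold is $\vartheta$ plus the high value on a rightward track, and $\vartheta$ plus the low value on a leftward track.

We have $H>B+\Lambda B+1$. Hence a rightward gate is reset to 0 when the clock is low, and a leftward gate is reset to 1 when the clock is high. At the following step, the gate *evaluates*: starting from its reset state, it compares its local field with $\vartheta$. The reset state keeps the switch to its successor open. First gates evaluate at even times, and each later gate evaluates one step after its predecessor. The result therefore appears in the last gate after $T$ steps.

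Suppose a gate forms a switch with its predecessor. On a rightward track, give it $\vartheta=-\frac14$. At evaluation, its local field is at most $B-\Lambda$ if the predecessor has state 1, and at least 0 otherwise. On a leftward track, give it $\vartheta=B+\frac14$. Its local field is at least $\Lambda$ if the predecessor has state 0, and at most $B$ otherwise. In both cases the gate negates its predecessor.

The later gate of a joint has no closed switch at evaluation, and its predecessor is the only loud gate that it hears. With $\vartheta=A-\frac14$, it copies its predecessor. Since $T-1$ is odd, plain tracks negate and jointed tracks preserve, as claimed.

A first gate also has no closed switch at evaluation. The loud gates that it hears are exactly the last gates in its station. Write $AY_k(t)$ for their weighted sum at station $k$. For any integer $v'$, the local threshold $Av'-\frac14$ makes the gate compute $[Y_k\ge v']$. If this threshold is outside $[-\frac14,B+\frac14]$, we move it to the nearer endpoint, which does not change the test.

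By (12), tracks fed with the bits $[X\ge v]$ contribute $f(X)$ plus a constant to $Y$ at their destination. Choose integers $d_k$ that cancel these constants and supply the boundary terms in (11). At even times define $X_k(t)=Y_k(t)+d_k$, and let the first gate of the track for $v$ test $X_k\ge v$. Then $X(t+T)$ is obtained from $X(t)$ by (11), as long as the clock runs. The loud gates heard by clock gate 0 are exactly the last gates in station 0. We choose $\vartheta_0$ in the same way, so that it tests $X_0\ge a+1$.

*The run.* Start with a running clock. Fill the tracks as though their first gates had read the values $as_{k-1}(0)+s_{k+1}(0)$ at all negative even times. For even $t\ge0$, while the clock runs,

$$X_k(t)=as_{k-1}(\tau)+s_{k+1}(\tau),\qquad\tau=\lfloor t/T\rfloor+1. \tag{14}$$

In particular, $X_0=a+s_1(\tau)$. If the automaton never accepts, the clock runs forever. Otherwise gate 0 first fails to turn on at an even time $t_0=(\tau-1)T$, where $\tau$ is the time of acceptance.

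We claim that at time $t_0+r$, for $1\le r\le K$, the clock gates $i\le r$ have state 0 and the gates $i\ge r$ have their running states. This holds for $r=1$. In such a configuration no clock switch is closed. At the next step the gates $i\le r$ stay at 0. The gates $i>r$ hear running states and take their next running states, which for $i=r+1$ is 0. The claim follows by induction.

Thus the whole clock reaches 0 and stays there. Every track threshold exceeds $G$, while local fields are below $H$. So all track gates go to 0 as well, and this state is fixed. The network terminates exactly when the automaton accepts, and not before time $t_0$. If it never terminates, (14) shows that its eventual period is a multiple of that of the automaton.

Weights and thresholds are $O(L)$. Apart from $O(1)$ sites at the ends, they are invariant under a shift by two segments, which is $\ell D$ sites. (Empty sites are given the threshold $\frac14$.) Theorem 3 yields a data set of $O(\lambda^3N)$ points in polynomial time. This proves hardness in (c), and membership follows from Section 2. For (a) and (b), take $N$ proportional to $n/\lambda^3$ and put the unused points together, far away. □

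A stopping rule might simply ignore small oscillations. The last theorem shows that the clusters defined by merging would still be hard to find.

**Theorem 5.** For every fixed sufficiently large $\lambda$, it is PSPACE-complete to decide whether two given data points in $\mathbb Z$ ever merge under (1).

*Proof.* Blocks 0, 2, 4 and 6 are empty in the network above. As in (13), the running clock contributes a constant $\Gamma$ to fields in block 4, because $e_3+e_5=0$. In row 1 of block 2, add a gate of weight 1, state 1 and threshold $G+\frac14$. In row 1 of block 4, add a gate with threshold $\Gamma-\frac14$, split into two parts of weight 1 with states 0 and 1. Choose $B$ to cover these additions. The bound $A-1$ on the gates that are not loud still holds, since four of the $2\ell-1$ sites heard by a track gate are clock sites. The simulation is therefore unchanged.

While the clock runs, the gate in block 2 stays at 1. The part with state 0 forms a closed switch with it and stays at 0. The other part has no closed switch and stays at 1. If the clock stops, all three go to 0, and the two parts merge by (6). They therefore merge exactly when the automaton accepts. Membership in PSPACE again follows from Section 2. □

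These constructions use the flat kernel and coincident data points, and each moving point occupies just two adjacent grid positions. The constant $\lambda_0$ has not been optimized. For any fixed $\epsilon>0$, Theorem 4 gives superpolynomial runs whenever $\lambda_0\le\lambda\le n^{1/3-\epsilon}$, and Theorem 1 excludes them on the line when $\lambda\ge50n^2$. Cycles persist up to order $n^2$ by Theorem 2. We have not determined how far superpolynomial runs persist.

## References

[1] A. Bhattacharyya, M. Braverman, B. Chazelle, and H.L. Nguyen, "On the convergence of the Hegselmann-Krause system", *Proc. Innovations in Theoretical Computer Science*, 2013.

[2] Y. Cheng, "Analysis and application of the generalized mean-shift process". See also "Mean shift, mode seeking, and clustering", *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 17, 790-799, 1995. The theorem number refers to the former.

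[3] Y. Cheng and K.S. Fu, "Conceptual clustering in knowledge organization", *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 7, 592-598, 1985.

[4] S.R. Etesami and B. Touri, "Heterogeneous Hegselmann-Krause dynamics need not converge", arXiv:2610.20783, 2026.

[5] S. Fortunato, "The Krause-Hegselmann consensus model with discrete opinions", *Int. J. Modern Physics C*, vol. 15, 2004.

[6] K. Fukunaga and L.D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition", *IEEE Trans. Information Theory*, vol. 21, 32-40, 1975.

[7] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks", *Theoretical Computer Science*, vol. 609, 2016.

[8] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions", *Discrete Mathematics*, vol. 30, 187-189, 1980.

[9] E. Goto, "The parametron, a digital computing element which utilizes parametric oscillation", *Proc. IRE*, vol. 47, 1959.

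[10] R. Hegselmann and U. Krause, "Opinion dynamics and bounded confidence: models, analysis and simulation", *J. Artificial Societies and Social Simulation*, vol. 5, no. 3, 2002.

[11] A. Martinsson, "An improved energy argument for the Hegselmann-Krause model", *J. Difference Equations and Applications*, vol. 22, 2016.

[12] S. Mohajer and B. Touri, "On convergence rate of scalar Hegselmann-Krause dynamics", *Proc. American Control Conference*, 2013.

[13] A.R. Smith III, "Simple computation-universal cellular spaces", *J. ACM*, vol. 18, 339-353, 1971.

[14] L.J. Stockmeyer and A.R. Meyer, "Word problems requiring exponential time", *Proc. ACM Symposium on Theory of Computing*, 1-9, 1973.

[15] E. Wedin and P. Hegarty, "A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics", *Discrete and Computational Geometry*, vol. 53, 2015.

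[16] R. Yamasaki and T. Tanaka, "Convergence analysis of blurring mean shift", arXiv:2402.15146, 2024.

[17] Q. Ye and A. Goel, "A Hegselmann-Krause chain with cubic freezing time", arXiv:2612.23998, 2026.
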